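# Optimal pair of Hamiltonians for a bipartite quantum state and the limits of marginal-dependent semicontinuity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following question. Given a bipartite state $\rho$, which two local grounded Hamiltonians, with total mean energy at most $E_0$ in this state, minimize the largest entanglement or mutual information available at an energy $E\ge E_0$?

The answer is governed by the majorization join $\rho_A\vee\rho_B$ of the marginal spectra. If the join has finite entropy, an optimal pair is obtained by dividing Shirokov's optimal Hamiltonian for the join between the subsystems. The proof uses the inequality $I(A\!:\!B)\le 2S(\rho_A\vee\rho_B)$, which we show to be tight up to a logarithmic term for every pair of marginals.

We then determine how far Shirokov's semicontinuity bounds can be improved using only the marginals of $\rho$. For the mutual information and the relative entropy of entanglement, we find the best trace-distance bound up to an explicit remainder. For the entanglement of formation and mixed marginals, we find the best fidelity bound up to factors depending only on the largest marginal eigenvalue. In all three cases a faithful bound exists if and only if $S(\rho_A\vee\rho_B)<+\infty$. This can hold when both marginal entropies are infinite.

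## 1 Introduction

Entropic characteristics of infinite-dimensional quantum systems are often lower semicontinuous without being continuous. A *lower semicontinuity bound* for such a function $f$ at a state $\rho$ is an upper bound on $f(\rho)-f(\sigma)$ valid for all $\sigma$ within distance $\varepsilon$ of $\rho$. It is *faithful* if it tends to zero with $\varepsilon$. Following Winter [2], such bounds are usually derived from an energy constraint on one subsystem [3, 4].

Shirokov [1] treated the Hamiltonian in this constraint as a free parameter. Let $\omega$ be a state with finite entropy and let $\theta=E/E_0\ge1$. He showed that, among grounded Hamiltonians with $\operatorname{Tr}H\omega\le E_0$, the least Gibbs entropy at energy $E$ is $S(\langle\theta\omega\rangle)$. Here $\langle\theta\omega\rangle$ is the state obtained by cutting the eigenvalues of $\theta\omega$ at a common level. This gives
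$$f(\rho)-f(\sigma)\le\varepsilon S(\langle\rho_A/\varepsilon\rangle)+h^\uparrow(\varepsilon),\tag{1}$$
where $h^\uparrow$ is the nondecreasing envelope of the binary entropy $h$. By [1, Propositions 1 and 3], inequality (1) holds in particular

- for half the mutual information $I/2$ and for the relative entropy of entanglement $E_R$, if $\rho$ and $\sigma$ commute and $\frac12\|\rho-\sigma\|_1\le\varepsilon$;
- for the entanglement of formation $E_F$, if $\sqrt{1-F(\rho,\sigma)}\le\varepsilon$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

The choice of a Hamiltonian on one subsystem cannot be improved further. We therefore ask: *what is the best semicontinuity bound, obtained by any method, that depends on $\rho$ only through its marginals?*

Let $\nu=\rho_A\vee\rho_B$ be the least distribution majorizing both marginal spectra, and put $G(\theta)=S(\langle\theta\nu\rangle)$. If $S(\nu)=+\infty$, we show that no finite bound of this kind exists. If $S(\nu)<+\infty$, we prove the following.

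A) For two local Hamiltonians and $\theta\ge1$, the value of the analogous optimization problem is $G(\theta)$. In (1), the state $\rho_A$ can be replaced by $\nu$.

B) For $I/2$ and $E_R$, without any commutativity assumption, the best bound is
$$\varepsilon G(1/\varepsilon)+O\big(\varepsilon\ln(e/\varepsilon)+\varepsilon\ln(1+G(1/\varepsilon))\big),$$
with an absolute constant in the remainder.

C) For $E_F$ and mixed marginals, the best bound is
$$R(\varepsilon)=\varepsilon\left(\int_0^1G^2\!\left(\frac1{\max\{t,\varepsilon^2\}}\right)dt\right)^{1/2}\tag{2}$$
up to factors depending only on $\max\{\|\rho_A\|,\|\rho_B\|\}$.

The lower bounds in B and C hold for each individual pair of marginals. Even for equal marginals, (2) can have the order of the square of the right side of (1). There are also marginals for which (1) is infinite on both subsystems, while $E_F(\rho)-E_F(\sigma)\le22\varepsilon$.

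Several ingredients come from earlier work. The majorization lattice was studied by Cicalese and Vaccaro [5] and applied to classical couplings in [6]. Our upper bound on the mutual information combines a theorem of Buscemi, Gour and Kim [7] with the tail-sum argument familiar from entanglement transformations [8]. The sum of the two ordered energy spectra appears in [9, 10], where the optimal pure states under a local energy constraint are found. The upper bounds in B and C use the Alicki–Fannes–Winter technique [2, 3] and Nielsen's transfer of ensembles [11].

Recent work gives sharp trace-distance bounds [12] and fidelity bounds [13] for the conditional entropy in terms of a dimension. Sharp bounds for $E_F$ at maximally entangled states are given in [14]. The idea that the second moment of the surprisal controls the change of entropy appears in [13, 15]. Expression (2) has the form of Holmstedt's formula for the pair $(L^1,L^2)$ [16]. To our knowledge, these works give neither bounds that use both marginals jointly nor lower bounds for arbitrary prescribed marginals.

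Section 3 solves the optimization problem, and Section 4 describes the function $G$. The semicontinuity bounds are proved in Section 5 and illustrated in Section 6. The constructions behind the lower bounds are in the Appendix.

## 2 Preliminaries

The spaces $\mathcal H_A,\mathcal H_B$ are separable and infinite-dimensional; finite-dimensional systems are included by embedding. We write $S$ for both the von Neumann and the Shannon entropy. The function
$$g(x)=(x+1)\ln(x+1)-x\ln x\le1+\ln(1+x)$$
is the maximal entropy of a nonnegative integer random variable with mean $x$. It is increasing and concave, and $h\le g$ on $[0,1]$. We denote by $\pi_d$ the maximally mixed state of rank $d$, and by $\Phi_d$ the maximally entangled state of Schmidt rank $d$.

**The functions.** Throughout, $f$ is one of $I/2$, $E_R$, $E_F$, where $E_F$ is defined by countable ensembles of pure states. Each of them equals $S(\rho_A)$ on pure states, vanishes on product states, and does not increase under local channels. Also $E_R\le E_F$. For $f=I/2$ and $f=E_R$ we use three further properties.

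(P1) The function $f$ is lower semicontinuous [4, 17].

(P2) For finite mixtures [4],
$$-c_-S(p)\le f\Big(\sum_jp_j\rho_j\Big)-\sum_jp_jf(\rho_j)\le c_+S(p).$$
Here $c_\pm=1/2$ for $I/2$, and $(c_-,c_+)=(1,0)$ for $E_R$. In both cases $c_-+c_+=1$.

(P3) In finite dimensions, if a projective measurement on one subsystem turns $\rho$ into $\rho_j$ with probability $p_j$, then
$$\sum_jp_jf(\rho_j)\le f(\rho)\le\sum_jp_jf(\rho_j)+S(p).$$
The proof is recalled in Appendix A-2.

**Tails.** For a probability distribution $\mu$ on $\mathbb N$ put $T_\mu(k)=\sum_{i>k}\mu_i$, $k\ge0$. The sequence $T_\mu$ is convex exactly when $\mu$ is nonincreasing. If $0=h_1\le h_2\le\dots\le+\infty$, then
$$\sum_i\mu_ih_i=\sum_{k\ge1}(h_{k+1}-h_k)T_\mu(k),\tag{3}$$
with the conventions $\infty-\infty=0\cdot\infty=0$.

For a state $\alpha$ we write $\alpha_1\ge\alpha_2\ge\dots$ for its eigenvalues, $T_\alpha$ for their tail, and $e_1,e_2,\dots$ for corresponding orthonormal eigenvectors. Ky Fan's principle states that $\operatorname{Tr}(\mathbb 1-P)\alpha\ge T_\alpha(k)$ for every projector $P$ of rank $k$. Equality holds for the projector $P_k$ onto the span of $e_1,\dots,e_k$.

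**Hamiltonians.** A *grounded Hamiltonian* is an expression $H=\sum_ih_i|\varphi_i\rangle\langle\varphi_i|$, with orthonormal $\varphi_i$ and $h_i$ as in (3). States not supported by the closed span of the $\varphi_i$ have infinite energy. In contrast to [1], we allow the sequence $h_i$ to be bounded. By (3) and Ky Fan's principle,
$$\operatorname{Tr}H\alpha\ge\sum_{k\ge1}(h_{k+1}-h_k)T_\alpha(k),\tag{4}$$
with equality if $\varphi_i=e_i$.

**The join.** Fix states $\alpha$ of $A$ and $\beta$ of $B$. Let $\mathfrak C(\alpha,\beta)$ be the set of states with these marginals, and put
$$T=\min\{T_\alpha,T_\beta\}.$$
The *join* $\nu=\alpha\vee\beta$ is the distribution whose tail is the greatest convex minorant of $T$. It satisfies
$$\nu_k>\nu_{k+1}\quad\Longrightarrow\quad T_\nu(k)=T(k),\tag{5}$$
since otherwise $T_\nu(k)$ could be raised slightly without destroying convexity.

**Truncation.** Let $\Lambda_n$ apply the channel $X\mapsto P_nXP_n+\operatorname{Tr}[(\mathbb 1-P_n)X]P_1$ on each side, using the projectors of $\alpha$ and $\beta$ respectively. If $\rho\in\mathfrak C(\alpha,\beta)$, then $\Lambda_n(\rho)\to\rho$. The marginals of $\Lambda_n(\rho)$ have the same ordered eigenvectors as $\alpha,\beta$, and tails at most $T_\alpha,T_\beta$.

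## 3 The main results

For a nonincreasing distribution $\mu$ and $\theta\ge1$, let $\langle\theta\mu\rangle_i=\min\{\theta\mu_i,c\}$, where $c$ makes the sum equal to one. For a state, this operation acts on the eigenvalues. It is the map introduced in [1]. Put
$$G(\theta)=S(\langle\theta\nu\rangle),\qquad\theta\ge1.$$

**Lemma 1.** *Let $\theta\ge1$ and $\lambda=\langle\theta\nu\rangle$.*

A) *$T_\lambda\le\min\{T_{\langle\theta\alpha\rangle},T_{\langle\theta\beta\rangle}\}\le\theta T$.*

B) *Every distribution $\mu$ with $T_\mu\le\theta T$ satisfies $\sum_i\mu_i\ln(1/\lambda_i)\le G(\theta)$. In particular, $S(\mu)\le G(\theta)$ and $\sum_i\mu_i\ln i\le G(\theta)$.*

*Proof.* A) Let $m$ be the number of maximal entries of $\langle\theta\alpha\rangle$. For $k\ge m$ we have $T_{\langle\theta\alpha\rangle}(k)=\theta T_\alpha(k)\ge T_\lambda(k)$. On $[0,m]$ the first tail is affine, while $T_\lambda$ is convex, and both start at $1$. The same argument applies to $\beta$. The second inequality is immediate.

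B) Put
$$\kappa_i=\ln(\lambda_1/\lambda_i),\qquad\Delta_k=\kappa_{k+1}-\kappa_k.\tag{6}$$
If $\Delta_k>0$, then $\nu_k>\nu_{k+1}$ and $\lambda_i=\theta\nu_i$ for all $i>k$. So (5) gives
$$\Delta_k>0\quad\Longrightarrow\quad T_\lambda(k)=\theta T(k).\tag{7}$$
By (3), $\sum\mu_i\kappa_i\le\sum\lambda_i\kappa_i$, which is the first claim. The others follow from the nonnegativity of the relative entropy and from $\lambda_i\le1/i$. $\square$

**Theorem 1.** *Let $f$ be $I/2$, $E_R$ or $E_F$.*

A) *Every state $\rho$ satisfies $f(\rho)\le S(\rho_A\vee\rho_B)$.*

B) *For any $\alpha$ and $\beta$ there is $\tau\in\mathfrak C(\alpha,\beta)$ such that $f(\tau)\ge S(\nu)-2g(2S(\nu))$ if $S(\nu)<+\infty$, and $f(\tau)=+\infty$ otherwise.*

**Remark 1.** For finite marginal entropies, part A with $f=I/2$ reads
$$S(\rho)\ge S(\rho_A)+S(\rho_B)-2S(\rho_A\vee\rho_B).$$
This implies the Araki–Lieb inequality. In finite dimensions it is strictly stronger whenever neither marginal majorizes the other. Example 3 shows that a logarithmic loss in part B is unavoidable for $I/2$.

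*Proof.* Let $\rho\in\mathfrak C(\alpha,\beta)$ and write $\rho=\sum_yp_y\psi_y$ with pure $\psi_y$. Let $\mu^y$ be the nonincreasing spectrum of the marginals of $\psi_y$, and put $\mu=\sum_yp_y\mu^y$. Ky Fan's principle gives
$$T_\mu(k)\le\sum_yp_y\operatorname{Tr}(\mathbb 1-P_k)[\psi_y]_A=T_\alpha(k),$$
and likewise for $\beta$. By concavity and Lemma 1B,
$$T_\mu\le T,\qquad\sum_yp_yS(\mu^y)\le S(\mu)\le S(\nu).\tag{8}$$
This proves part A for $E_F$, and hence for $E_R$.

Theorem 4 of [7] states that a finite-dimensional state with purifying system $C$ has a pure-state ensemble whose average entanglement is at least $S(A)-\frac12I(A\!:\!C)=\frac12I(A\!:\!B)$. Applying (8) to such an ensemble for $\Lambda_n(\rho)$ gives $\frac12I(\Lambda_n(\rho))\le S(\nu)$. Property (P1) completes part A.

Part B is Lemma 3 in the Appendix with $\lambda=\nu$. $\square$

For grounded Hamiltonians $H_A,H_B$ with eigenvalues $h_i^A,h_i^B$ define
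$$M_f(H_A,H_B,E)=\sup\{f(\sigma):\operatorname{Tr}H_A\sigma_A+\operatorname{Tr}H_B\sigma_B\le E\}.$$

**Theorem 2.** *Let $f$ be $I/2$, $E_R$ or $E_F$.*

A) *For any grounded $H_A,H_B$ and $E>0$,*
$$M_f(H_A,H_B,E)=\sup\Big\{S(\mu):\sum_i(h_i^A+h_i^B)\mu_i\le E\Big\}.\tag{9}$$

B) *Let $S(\nu)<+\infty$, $E\ge E_0>0$ and $\theta=E/E_0$. Then*
$$\min\{M_f(H_A,H_B,E):\operatorname{Tr}H_A\alpha+\operatorname{Tr}H_B\beta\le E_0\}=G(\theta).$$
*The minimum is attained by the pair that is diagonal in the ordered eigenvectors of $\alpha,\beta$ and has the level spacings*
$$(h^A_{k+1}-h^A_k,\;h^B_{k+1}-h^B_k)=\begin{cases}(c\Delta_k,\,0)&\text{if }T_\alpha(k)\le T_\beta(k),\\(0,\,c\Delta_k)&\text{otherwise.}\end{cases}$$
*Here $\Delta_k$ is given by (6), and $c=E/\sum_i\lambda_i\kappa_i$ (or $c=1$ if this sum vanishes).*

**Remark 2.** The numbers $h_i^A+h_i^B=c\kappa_i$ form the spectrum of an optimal Hamiltonian of [1] for $\nu$. Each spacing is assigned to the subsystem where it costs less energy.

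*Proof.* A) Let $\sigma$ satisfy the energy constraint. By (3) and (4), the distribution $\sigma_A\vee\sigma_B$ is admissible in (9). So Theorem 1A gives "$\le$". The vectors $\sum_i\sqrt{\mu_i}\,\varphi_i^A\otimes\varphi_i^B$ give "$\ge$".

B) For every admissible pair, (3), (4) and $T_\lambda\le\theta T$ give $\sum_i(h_i^A+h_i^B)\lambda_i\le\theta E_0=E$. Hence $M_f\ge S(\lambda)=G(\theta)$.

For the stated pair, (7) gives
$$\operatorname{Tr}H_A\alpha+\operatorname{Tr}H_B\beta=c\sum_k\Delta_kT(k)=\frac c\theta\sum_i\lambda_i\kappa_i\le E_0.$$
Any $\mu$ admissible in (9) satisfies $\sum\mu_i\kappa_i\le\sum\lambda_i\kappa_i$. This also holds when the last sum vanishes, since then every $\kappa_i$ is $0$ or $+\infty$. Therefore $S(\mu)\le\sum\mu_i\ln(1/\lambda_i)\le G(\theta)$. $\square$

## 4 Properties of the function $G$

For $t\in(0,1]$ put
$$n(t)=\min\{k\ge1:T(k)\le t\},\qquad\ell(t)=\ln n(t),\qquad\bar\ell(t)=\frac1t\int_0^t\ell(x)\,dx.$$

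**Proposition 1.** *The function $G$ is nondecreasing, and*
$$G(\theta)\le\min\{S(\langle\theta\alpha\rangle),S(\langle\theta\beta\rangle)\}.$$
*The function $tG(1/t)$ is nondecreasing on $(0,1]$, and*
$$\bar\ell(t)\le G(1/t)\le2\bar\ell(t)+\tfrac12.\tag{10}$$
*If $S(\nu)<+\infty$, then $G$ is finite and $tG(1/t)\to0$ as $t\to0$.*

*Proof.* Lemma 1 shows that $G(\theta)=\max\{S(\mu):T_\mu\le\theta T\}$, which gives the first two claims. For $t<t'$, mix a maximizer for $1/t$, taken with weight $t/t'$, with the point mass at $1$. Concavity gives $t'G(1/t')\ge tG(1/t)$.

If $U$ is uniform on $(0,1)$, then $n(tU)$ has tail $\min\{1,T/t\}$, and $\mathbb E\ln n(tU)=\bar\ell(t)$. So Lemma 1B gives the first inequality in (10).

For $\lambda=\langle\nu/t\rangle$ we have $T_\lambda\le\min\{1,T/t\}$, and hence $\sum\lambda_i\ln i\le\bar\ell(t)$. Comparison with the distribution $6/(\pi i)^2$ gives $S(\lambda)\le2\bar\ell(t)+\ln(\pi^2/6)$, and $\ln(\pi^2/6)<1/2$.

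Finally, (10) at $t=1$ shows that $\ell$ is integrable when $S(\nu)<+\infty$. The last claim then follows from (10). $\square$

## 5 Applications

### 5.1 General remarks

As in (1), let $\operatorname{dist}(\rho,\sigma)$ be $\frac12\|\rho-\sigma\|_1$ for $I/2$ and $E_R$, and $\sqrt{1-F(\rho,\sigma)}$ for $E_F$. The best semicontinuity bound depending only on the marginals is
$$L_f(\varepsilon)=\sup\{f(\rho)-f(\sigma):\rho\in\mathfrak C(\alpha,\beta),\ f(\rho)<+\infty,\ \operatorname{dist}(\rho,\sigma)\le\varepsilon\}.$$
No other condition is imposed on $\sigma$. By Proposition 1, for fixed $\alpha$ the function $G$ is largest when $\beta$ has the same spectrum as $\alpha$. So our estimates for this case also describe the best bound depending on $\rho_A$ alone.

The next lemma reduces the upper bounds for $E_F$ to a classical problem, as in [2, 11].

**Lemma 2.** *Let $S(\nu)<+\infty$, $\rho\in\mathfrak C(\alpha,\beta)$, $F(\rho,\sigma)\ge1-\varepsilon^2\ge0$ and $E_F(\sigma)<+\infty$. For every $\eta>0$ there are distributions $P,Q$ of a pair $(X,Y)\in\mathbb N^2$ such that*
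$$\sum\sqrt{PQ}\ge\sqrt{1-\varepsilon^2},\qquad P(X>k)\le T(k)\quad\text{for all }k,$$
$$E_F(\rho)-E_F(\sigma)\le S(X|Y)_P-S(X|Y)_Q+\eta.$$

*Proof.* Take an ensemble $\{q_y,\phi_y\}$ for $\sigma$ that is optimal within $\eta$. By Uhlmann's theorem, after adding indices with $q_y=0$, there is an ensemble $\{p_y,\psi_y\}$ for $\rho$ with
$$\sum_y\sqrt{p_yq_y}\,|\langle\psi_y|\phi_y\rangle|\ge\sqrt{1-\varepsilon^2}.$$
Let $P(x,y)$ be $p_y$ times the $x$-th largest marginal eigenvalue of $\psi_y$, and define $Q$ from $q_y,\phi_y$ in the same way. The first claim follows from von Neumann's trace inequality, the second from (8), and the third from the definition of $E_F$. $\square$

**Proposition 2.** *Let $S(\nu)<+\infty$, $\rho\in\mathfrak C(\alpha,\beta)$ and $\varepsilon\in(0,1]$. In each of the cases listed after (1),*
$$f(\rho)-f(\sigma)\le\varepsilon G(1/\varepsilon)+h^\uparrow(\varepsilon).$$

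*Proof.* We use the argument of [3]. Commuting states at trace distance $\delta\in(0,\varepsilon]$ can be written as $\rho=(1-\delta)\omega+\delta\tau_+$ and $\sigma=(1-\delta)\omega+\delta\tau_-$. By (P2),
$$f(\rho)-f(\sigma)\le\delta f(\tau_+)+h(\delta).$$
Since $\delta\tau_+\le\rho$, the join of the marginals of $\tau_+$ has tail at most $T/\delta$. Theorem 1A and Lemma 1B give $f(\tau_+)\le G(1/\delta)$. Proposition 1 allows us to replace $\delta$ by $\varepsilon$.

For $E_F$, apply the same decomposition to the distributions of Lemma 2, whose total variation distance is at most $\varepsilon$. The function $S(X|Y)$ satisfies (P2) with $(c_-,c_+)=(0,1)$. At $(P-Q)_+/\delta$ it is at most $S(X)\le G(1/\delta)$. $\square$

### 5.2 The best bound for the mutual information and the relative entropy of entanglement

**Theorem 3.** *Let $f$ be $I/2$ or $E_R$, let $S(\nu)<+\infty$ and $\varepsilon\in(0,1]$, and put $s=G(1/\varepsilon)$. Then*
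$$|L_f(\varepsilon)-\varepsilon s|\le2g(\varepsilon)+2\varepsilon g(2s+1).\tag{11}$$
*If $\alpha$ and $\beta$ are mixed, then $L_{I/2}(\varepsilon)\asymp\varepsilon s+\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$, with constants depending on $\alpha,\beta$.*

**Remark 3.** If $G(\theta)/\ln\theta\to\infty$, then (11) gives $L_f(\varepsilon)\sim\varepsilon G(1/\varepsilon)$. We do not determine the best coefficient of $\varepsilon\ln(1/\varepsilon)$.

*Proof. The lower bound.* By Lemma 1A and Lemma 3, there is a state $\tau$ with marginals $\langle\alpha/\varepsilon\rangle$ and $\langle\beta/\varepsilon\rangle$ such that $f(\tau)\ge s-2g(2s)$. Since $\varepsilon\tau_A\le\alpha$ and $\varepsilon\tau_B\le\beta$, there is a product state $\omega$ for which both states
$$\rho=\varepsilon\tau+(1-\varepsilon)\omega,\qquad\sigma=\varepsilon\,\tau_A\otimes\tau_B+(1-\varepsilon)\omega\tag{12}$$
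lie in $\mathfrak C(\alpha,\beta)$. Their trace distance is at most $\varepsilon$, and (P2) gives
$$f(\rho)-f(\sigma)\ge\varepsilon f(\tau)-h(\varepsilon)\ge\varepsilon s-2\varepsilon g(2s)-h(\varepsilon).\tag{13}$$

*The upper bound.* By (P1) and monotonicity under local channels, we may replace $\rho,\sigma$ by $\Lambda_n(\rho),\Lambda_n(\sigma)$ and work in finite dimensions.

Put $r=n(\varepsilon)$ and $r_j=2^jr$. Perform the following measurements for $j=0,1,\dots$. At step $j$, choose a subsystem whose tail $T_\alpha(r_j)$ or $T_\beta(r_j)$ equals $T(r_j)$. Measure $\{P_{r_j},\mathbb 1-P_{r_j}\}$ on it, and stop if the outcome is $P_{r_j}$. The procedure ends after finitely many steps.

Let $\rho_j,\sigma_j$ be the unnormalized states obtained on stopping at step $j$, and put $w_j=\operatorname{Tr}\rho_j$. All the projectors commute, so $\sum_{i>j}w_i\le T(r_j)$. Hence
$$1-w_0\le\varepsilon,\qquad\sum_jjw_j\le\varepsilon W,\qquad\text{where }W=\varepsilon^{-1}\sum_{j\ge0}T(r_j).$$
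Write $\tilde f(X)=(\operatorname{Tr}X)f(X/\operatorname{Tr}X)$. Iterating (P3) gives
$$f(\rho)-f(\sigma)\le\sum_j[\tilde f(\rho_j)-\tilde f(\sigma_j)]+S(w).\tag{14}$$

Let $D_j^\pm=(\rho_j-\sigma_j)_\pm$ and $\delta_j^\pm=\operatorname{Tr}D_j^\pm$. Then $\sum_j\delta_j^\pm\le\varepsilon$ and $\delta_j^+\le w_j$. One marginal of $D_j^+$ has rank at most $r_j$, so $\tilde f(D_j^+)\le\delta_j^+\ln r_j$. Applying (P2) to both sides of $\rho_j+D_j^-=\sigma_j+D_j^+$ gives
$$\tilde f(\rho_j)-\tilde f(\sigma_j)\le\delta_j^+\ln r_j+c_-\tilde h(w_j,\delta_j^-)+c_+\tilde h(\operatorname{Tr}\sigma_j,\delta_j^+),$$
where $\tilde h(x,y)=(x+y)h(x/(x+y))$. This function is concave and homogeneous, hence superadditive, and $\tilde h(1,\varepsilon)=g(\varepsilon)$. The sum in (14) is therefore at most
$$\varepsilon(\ln r+W\ln2)+g(\varepsilon).$$

Let $X$ be a random variable with tail $\min\{1,T/\varepsilon\}$. Then $X\ge r$, and $\ln X\ge\ln r+\#\{j\ge1:X>r_j\}\ln2$. By Lemma 1B,
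$$s\ge\mathbb E\ln X\ge\ln r+(W-1)\ln2.$$
In particular $W\le2s+1$. With $t=1-w_0\le\varepsilon$, concavity of $g$ gives
$$S(w)\le h(t)+t\,g(\varepsilon W/t)\le g(\varepsilon)+\varepsilon g(2s+1).$$
Altogether,
$$f(\rho)-f(\sigma)\le\varepsilon s+\varepsilon\ln2+2g(\varepsilon)+\varepsilon g(2s+1).$$
Since $g(1)\ge\ln2$, this proves (11).

*The last claim.* After exchanging the subsystems if necessary, Lemma 5 provides a diagonal state $\rho_0\in\mathfrak C(\alpha,\beta)$ orthogonal to the projector $\chi$ onto $e_2\otimes e_1$. For $\sigma=(1-\varepsilon)\rho_0+\varepsilon\chi$,
$$I(\sigma)\le D(\sigma\|\alpha\otimes\beta)=(1-\varepsilon)I(\rho_0)-h(\varepsilon)-\varepsilon\ln(\alpha_2\beta_1).$$
So $L_{I/2}(\varepsilon)\ge\frac12h(\varepsilon)-O(\varepsilon)$. Combine this with (11) and $2g(2s+1)\le s/2+O(1)$. $\square$

### 5.3 The best bound for the entanglement of formation

**Theorem 4.** *Let $S(\nu)<+\infty$ and $\varepsilon\in(0,1]$, and define $R$ by (2). Then*
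$$\frac{R(\varepsilon)}{48}-\frac\varepsilon2\le L_{E_F}(\varepsilon)\le3R(\varepsilon)+13\varepsilon.\tag{15}$$
*If $q=1-\max\{\|\alpha\|,\|\beta\|\}>0$, then*
$$\frac{q^2}{192}R(\varepsilon)\le L_{E_F}(\varepsilon)\le\frac{16}qR(\varepsilon).\tag{16}$$

*Proof.* Below, $\|\cdot\|_2$ is the norm of $L^2(0,1)$.

*The upper bound.* Take $P,Q$ from Lemma 2 and put $M=\min\{P,Q\}$. On the support of $P$ define
$$Z=\ln\frac{P(y)}{P(x,y)},\qquad m=\frac{M(x,y)}{P(x,y)},\qquad\bar m=\frac{M(y)}{P(y)},\qquad u=1-m.$$
Expectations are with respect to $P$ unless indicated. Note that $\mathbb EZ=S(X|Y)_P\le S(\nu)$.

The homogeneous extension of $S(X|Y)$ is nonnegative and superadditive, so its value at $Q$ is at least its value at $M$. Hence
$$S(X|Y)_P-S(X|Y)_Q\le\mathbb E[uZ]+\mathbb E[m\ln m-\bar m\ln\bar m]\le\mathbb E[uZ]+\mathbb Eu^2.\tag{17}$$
The last step uses $m\ln m\le m^2-m$, $-\bar m\ln\bar m\le1-\bar m$ and $\mathbb E\bar m=\mathbb Em$. Also
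$$\mathbb Eu^2=\sum_{P>Q}\frac{(P-Q)^2}P\le4\sum(\sqrt P-\sqrt Q)^2\le8\varepsilon^2.$$

Let $0\le v\le1$ be any function with $\mathbb Ev=t>0$, and put $P'=vP/t$ and $\lambda=\langle\nu/t\rangle$. Since $P'(X>k)\le T(k)/t$, Lemma 1B gives $\mathbb E_{P'}\ln(1/\lambda_X)\le G(1/t)$. Jensen's inequality gives
$$\mathbb E_{P'}[Z+\ln\lambda_X]\le\ln\Big(\frac1t\sum_{x,y}P(y)\lambda_x\Big)=\ln\frac1t.$$
Thus $\mathbb E[vZ]\le t\,\Gamma(t)$, where $\Gamma(t)=G(1/t)+\ln(1/t)$. Maximizing over $v$, we find that the nonincreasing rearrangement $Z^*$ of $Z$ satisfies
$$\int_0^tZ^*\le t\,\Gamma(t),\qquad Z^*(t)\le\Gamma(t).$$

Now use the Hardy–Littlewood inequality $\mathbb E[uZ]\le\int_0^1u^*Z^*$. Bound $u^*$ by $1$ on $(0,\varepsilon^2)$, and apply the Cauchy–Schwarz inequality on the rest of the interval. This gives
$$\mathbb E[uZ]\le\varepsilon^2\Gamma(\varepsilon^2)+\sqrt8\,\varepsilon\Big(\int_{\varepsilon^2}^1\Gamma^2\Big)^{1/2}\le3\varepsilon\,\|\Gamma(\max\{t,\varepsilon^2\})\|_2.$$
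Since $\|\ln(1/t)\|_2=\sqrt2$, the right side is at most $3R(\varepsilon)+3\sqrt2\,\varepsilon$. The upper bound now follows from (17) and $3\sqrt2+8<13$.

*The lower bound.* Let $\ell_\varepsilon$ equal $\bar\ell(\varepsilon^2)$ on $(0,\varepsilon^2]$ and $\ell$ on $(\varepsilon^2,1)$. This function is nonincreasing, and its average over $(0,t)$ is $\bar\ell(\max\{t,\varepsilon^2\})$. Hardy's inequality and (10) give
$$R(\varepsilon)\le4\varepsilon\|\ell_\varepsilon\|_2+\varepsilon/2.\tag{18}$$
If $\ell_\varepsilon=0$, there is nothing to prove. Otherwise put $u=\varepsilon\ell_\varepsilon/\|\ell_\varepsilon\|_2$. Since $\ell_\varepsilon$ is constant and maximal on $(0,\varepsilon^2]$,
$$0\le u\le1,\qquad\|u\|_2=\varepsilon,\qquad\int_0^1u\,\ell=\varepsilon\|\ell_\varepsilon\|_2.$$

For $k\ge1$ let $t_k=4^{-k}$ and $w_k=t_k/4$. Let $u_k$ be the average of $u$ over $(t_k,4t_k)$, an interval of length $12w_k$. Then $\sum w_ku_k^2\le\varepsilon^2/12$. Lemma 4 provides states $\rho\in\mathfrak C(\alpha,\beta)$ and $\sigma$ with $1-F(\rho,\sigma)\le\varepsilon^2$ and
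$$E_F(\rho)-E_F(\sigma)\ge\sum_kw_ku_k\Big(\ell(t_k)-\ln\frac8{t_k}\Big)\ge\frac1{12}\int_0^1u(t)\Big(\ell(t)-\ln\frac{32}t\Big)dt.$$
Since $\|\ln(32/t)\|_2<5$, this is at least $\varepsilon(\|\ell_\varepsilon\|_2-5)/12$. Together with (18), this proves (15).

*Proof of (16).* Lemma 5 gives $L_{E_F}(\varepsilon)\ge q^2\varepsilon/6$. By (15),
$$R(\varepsilon)\le48L_{E_F}(\varepsilon)+24\varepsilon\le192\,q^{-2}L_{E_F}(\varepsilon).$$
The sequence $(1-k(1-q))_+$ is a convex minorant of $T$, so $\nu_1\le1-q$. Therefore $R(\varepsilon)\ge\varepsilon S(\nu)\ge\varepsilon\ln(1/\nu_1)\ge q\varepsilon$. The upper bound in (16) now follows from (15). $\square$

### 5.4 Necessary and sufficient conditions

**Corollary 1.** *For $f=I/2$, $E_R$ or $E_F$ the following are equivalent:*

1. *$S(\alpha\vee\beta)<+\infty$;*
2. *$\sum_kT(k)/k<+\infty$;*
3. *$f$ is finite on $\mathfrak C(\alpha,\beta)$;*
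4. *$L_f(\varepsilon)\to0$ as $\varepsilon\to0$.*

*If they fail, then $L_f(\varepsilon)=+\infty$ for every $\varepsilon>0$. Moreover, $L_{E_F}(\varepsilon)=O(\varepsilon)$ if and only if $\sum_kT(k)(\ln k)/k<+\infty$.*

*Proof.* The variable $n(U)$ has tail $T$. By (3), the two series in the statement converge exactly when $\ell\in L^1$ and $\ell\in L^2$, respectively. So (10) gives 1⇔2. Theorem 1 gives 1⇔3. Theorem 3 and Propositions 1 and 2 give 1⇒4.

Suppose $S(\nu)=+\infty$. Repeat the construction (12), replacing $\lambda=\langle\nu/\varepsilon\rangle$ in Lemma 3 by $(\lambda_1+T_\lambda(n),\lambda_2,\dots,\lambda_n)$. The entropy of this distribution tends to infinity with $n$. The resulting values $f(\rho)$ are finite, and the first inequality in (13) shows that $f(\rho)-f(\sigma)\to\infty$. This covers $E_F$ as well, because $E_F(\rho)\ge E_R(\rho)$, $E_F(\sigma)=0$ and $1-F(\rho,\sigma)\le2\varepsilon$.

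By (15), $L_{E_F}(\varepsilon)=O(\varepsilon)$ exactly when $G(1/t)\in L^2$. By (10) and Hardy's inequality, this is equivalent to $\ell\in L^2$. $\square$

**Corollary 2.** *Let $H_A,H_B$ be grounded Hamiltonians and $E>0$. Each of $I$, $E_R$, $E_F$ is finite and uniformly continuous on the set $\{\sigma:\operatorname{Tr}H_A\sigma_A+\operatorname{Tr}H_B\sigma_B\le E\}$ if and only if*
$$\sum_ie^{-b(h_i^A+h_i^B)}<+\infty\quad\text{for all }b>0.\tag{19}$$

*Proof.* Let $M(x)$ be the concave function (9) at energy $x$. Condition (19) is equivalent to $M(x)=o(x)$ as $x\to\infty$ [18, Proposition 1]. (For a bounded spectrum both conditions fail.)

If (19) holds, Theorem 2 gives $G(\theta)\le M(\theta E)$ for the marginals of every state in the set. Theorem 3 and Proposition 2 then give a uniform modulus of continuity.

Otherwise there is $c>0$ such that, for all large $x$, some pure state $\psi_x$ has energy at most $x$ and entanglement at least $cx$. Let $\psi_0$ be a product ground state. The states $(1-E/x)\psi_0+(E/x)\psi_x$ lie in the set and converge to $\psi_0$. By (P2) and $E_F\ge E_R$, the value of $f$ at these states is at least $cE-h(E/x)$, whereas $f(\psi_0)=0$. $\square$

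## 6 Examples

**Example 1 (both marginal entropies are infinite).** Put $d_0=1$, and for $k\ge1$ define $p_k=2^{-d_{k-1}-1}$ and $d_k=2^{1/p_k}$. Let $\pi_d$ be supported by the first $d$ basis vectors, and take
$$\alpha=a\pi_1+\sum_{k\text{ odd}}p_k\pi_{d_k},\qquad\beta=b\pi_1+\sum_{k\ge2\text{ even}}p_k\pi_{d_k},$$
where $a,b$ normalize the traces. Since $p_k\ln d_k=\ln2$, concavity gives $S(\alpha)=S(\beta)=+\infty$. So (1) is infinite for either subsystem.

For $d_{k-1}\le n<d_k$, the state that does not contain $\pi_{d_k}$ has tail at most $2p_{k+1}=2^{-d_k}$ at $n$. Thus $T(n)\le2^{-n}$. By (3), any distribution with tail at most $\theta T$ has $\mathbb E(X-1)\le\theta$, so $G(\theta)\le g(\theta)$. Hence $R(\varepsilon)\le\varepsilon\|1+\ln(2/t)\|_2\le3\varepsilon$. Every $\rho\in\mathfrak C(\alpha,\beta)$ and every $\sigma$ therefore satisfy
$$I(A\!:\!B)_\rho\le4\ln2,\qquad E_F(\rho)-E_F(\sigma)\le22\sqrt{1-F(\rho,\sigma)}.$$

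**Example 2 (equal marginals).** Let $\alpha_i=\beta_i$ be proportional to $i^{-1}\ln^{-1-\gamma}(i+1)$, where $\gamma>1$. Then $T(k)\asymp\ln^{-\gamma}k$, and (10) gives $G(\theta)\asymp\theta^{1/\gamma}$. The bound (1) has order $\varepsilon^{1-1/\gamma}$. By Theorem 4,
$$L_{E_F}(\varepsilon)\asymp\begin{cases}\varepsilon^{2(1-1/\gamma)}&\text{if }1<\gamma<2,\\\varepsilon\sqrt{\ln(1/\varepsilon)}&\text{if }\gamma=2,\\\varepsilon&\text{if }\gamma>2.\end{cases}$$

For $\gamma<2$ this also determines the best bound for $E_F$ at trace distance $\delta$: its order is $\delta^{1-1/\gamma}$. The upper bound follows from $1-F\le2\delta$, and the lower bound from (12) and (13). The same conversion applied to (1) gives only $\delta^{(1-1/\gamma)/2}$.

**Example 3 (the logarithmic remainder is necessary).** Let $\alpha=\frac1N\bigoplus_{j=1}^N\pi_{2^j}$ and $\beta=\pi_D$ with $D=N2^N$. Then $\nu$ is the spectrum of $\alpha$, and $S(\nu)\asymp N$. Let $\rho\in\mathfrak C(\alpha,\beta)$ be purified by a system $C$, and put
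$$\Delta=2S(\nu)-I(A\!:\!B)=I(A\!:\!C).$$

Measure $A$ and $C$ in the eigenbases of their marginals. Let $a,c$ be the observed eigenvalues, and put $V=-\ln(Dac)$. Then $\mathbb EV=\Delta$. Since $D\rho_{AC}$ is a projector,
$$\mathbb Ee^{-V}=D\operatorname{Tr}\rho_{AC}(\alpha\otimes\rho_C)\le1.$$
It follows that $\mathbb E|V|\le\Delta+2$.

The observed block index $j$ is uniform on $\{1,\dots,N\}$, and it is determined by $c$ and $\lfloor V/\ln2\rfloor$. Data processing gives
$$\Delta\ge\ln N-S(\lfloor V/\ln2\rfloor)\ge\ln N-\ln2-g(2\Delta+5).$$
So $I(A\!:\!B)\le2S(\nu)-(1-o(1))\ln S(\nu)$ on $\mathfrak C(\alpha,\beta)$ as $N\to\infty$. The pair $(\alpha,\alpha)$ has the same join and attains $2S(\nu)$. Thus the join determines the maximal mutual information only up to a logarithmic term.

## Appendix

### A-1. Basic lemmas

All three constructions use the following flattening. For a nonincreasing summable sequence $c_i\ge0$ and $d\in\mathbb N$, put $c_i^{[d]}=c_{d\lceil i/d\rceil}$. Then
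$$c^{[d]}\le c,\qquad\sum_ic_i^{[d]}=d\sum_{l\ge1}c_{dl}\ge\sum_{i\ge d}c_i.\tag{20}$$
Division of $i-1$ by $d$ with remainder identifies the span of the basis vectors with $\mathbb C^d\otimes\ell^2(\mathbb N)$. A diagonal operator that is constant on consecutive groups of $d$ indices then has the form $\pi_d\otimes(\cdot)$. For $d=2^j$, the factor $\mathbb C^d$ consists of $j$ qubits, given by the lowest binary digits of $i-1$.

**Lemma 3.** *Let $\alpha,\beta$ be any states, and let $\lambda$ be a nonincreasing distribution with $T_\lambda\le\min\{T_\alpha,T_\beta\}$. There is $\tau\in\mathfrak C(\alpha,\beta)$ such that, for $f=I/2,E_R,E_F$:*

- *$f(\tau)\ge S(\lambda)-2g(2S(\lambda))$ if $S(\lambda)<+\infty$;*
- *$f(\tau)=+\infty$ if $S(\lambda)=+\infty$;*
- *$f(\tau)<+\infty$ if $\lambda$ has finite support.*

*Proof.* The operators $\alpha^{[2^j]}$ decrease from $\alpha$ to zero. By (20), their traces $m_j$ satisfy $m_j\ge T_\lambda(2^j-1)$. The difference $\alpha^{[2^j]}-\alpha^{[2^{j+1}]}$ has the form $\pi_2^{\otimes j}\otimes(\cdot)$.

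With $U$ uniform on $(0,1)$, put
$$J_A=\max\{j:m_j>U\},\qquad J=\max\{j:T_\lambda(2^j-1)>U\}.$$
Then $J\le J_A$, and $\alpha$ is the expectation of the normalized difference with index $J_A$. Conditioning on $J$ gives
$$\alpha=\sum_jp_j\,\pi_2^{\otimes j}\otimes\alpha^{(j)},\qquad p_j=\Pr(J=j),$$
for some states $\alpha^{(j)}$. The same argument decomposes $\beta$ with the same weights $p_j$. Define
$$\tau=\sum_jp_j\,\Phi_2^{\otimes j}\otimes\alpha^{(j)}\otimes\beta^{(j)}.$$
This state has the required marginals. If $\lambda$ has finite support, the sum is finite, and so is $f(\tau)$.

Collect all terms with $j\ge n$ into one state, which contains $\Phi_2^{\otimes n}$ as a tensor factor. Property (P2), monotonicity and $E_F\ge E_R$ give
$$f(\tau)\ge x_n\ln2-g(x_n),\qquad x_n=\mathbb E\min\{J,n\}.$$
If $X$ has distribution $\lambda$, then $\lfloor\log_2X\rfloor$ has the law of $J$. Hence $x=\mathbb EJ$ satisfies
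$$x\ln2\le S(\lambda)\le x\ln2+g(x).$$
Letting $n\to\infty$ and using $x\le2S(\lambda)$ proves the first two claims. $\square$

**Lemma 4.** *Let $S(\nu)<+\infty$. For $k\ge1$ let $t_k=4^{-k}$, $w_k=t_k/4$ and $u_k\in[0,1]$. There are states $\rho\in\mathfrak C(\alpha,\beta)$ and $\sigma$ such that*
$$1-F(\rho,\sigma)\le2\sum_kw_ku_k^2,\qquad E_F(\rho)-E_F(\sigma)\ge\sum_kw_ku_k\Big(\ell(t_k)-\ln\frac8{t_k}\Big).$$

*Proof.* Let $n_A(t)=\min\{i\ge1:T_\alpha(i)\le t\}$, so that $n_A\ge n$. Divide the eigenvectors of $\alpha$ into blocks. Block $0$ consists of the indices $i\le n_A(t_1)$, and block $k\ge1$ of the indices $n_A(t_k)<i\le n_A(t_{k+1})$. Do the same for $\beta$.

Put $d_k=\lfloor n(t_k)t_k/4\rfloor$ and $K=\{k\ge1:d_k\ge2\}$. For $i\ge n_A(t_k)$ we have $\alpha_i\le1/n(t_k)$. So block $k$ has mass at least $\frac34t_k-1/n(t_k)$. By (20), flattening it in groups of $d_k$ loses at most $d_k/n(t_k)\le t_k/4$.

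For $k\in K$ we have $1/n(t_k)\le t_k/8$, so a mass of at least $w_k$ remains. Block $k$ of $\alpha$ therefore dominates $w_k\pi_{d_k}\otimes\alpha^{(k)}$ for some diagonal state $\alpha^{(k)}$. The same holds for $\beta$. Put
$$\tau_k=\Phi_{d_k}\otimes\alpha^{(k)}\otimes\beta^{(k)}\quad(k\in K),\qquad w_0=1-\sum_{k\in K}w_k\ge\tfrac{11}{12}.$$

The unused part of $\alpha$ has the form $x\hat\alpha+\alpha'$. Here $\hat\alpha$ is a state on block $0$, $x\ge3/4$, and $\alpha'\ge0$ is supported by the other blocks, with $\operatorname{Tr}\alpha'\le1/4$. Write the unused part of $\beta$ as $y\hat\beta+\beta'$ in the same way. Define a diagonal state $\tau_0$ by
$$w_0\tau_0=\alpha'\otimes\hat\beta+\hat\alpha\otimes\beta'+(x-\operatorname{Tr}\beta')\,\hat\alpha\otimes\hat\beta.$$
The marginals of this operator are the two unused parts. Hence $\rho=w_0\tau_0+\sum_{k\in K}w_k\tau_k$ lies in $\mathfrak C(\alpha,\beta)$.

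Let both parties measure the block index. For $k\in K$, the outcome $(k,k)$ has probability $w_k$ and leaves the state $\tau_k$. Every vector in the support of $\tau_k$ has entanglement at least $\ln d_k$. Local measurements do not increase the average entanglement of a pure state, so
$$E_F(\rho)\ge\sum_{k\in K}w_k\ln d_k.$$
This sum is finite by Theorem 1A.

Obtain $\sigma$ by replacing $w_k$ with $w_k'=w_k(1-u_k)$ for $k\in K$, and $w_0$ with $w_0'=w_0+\sum_Kw_ku_k$. The evident ensemble gives $E_F(\sigma)\le\sum_Kw_k'\ln d_k$. Thus $E_F(\rho)-E_F(\sigma)\ge\sum_Kw_ku_k\ln d_k$. The number $\ell(t_k)-\ln(8/t_k)$ is at most $\ln d_k$ for $k\in K$, and is negative for $k\notin K$. This proves the second inequality.

Finally, $\sqrt{F(\rho,\sigma)}\ge\sum_{K\cup\{0\}}\sqrt{w_kw_k'}$. Hence
$$1-F(\rho,\sigma)\le\sum_{K\cup\{0\}}\big(\sqrt{w_k}-\sqrt{w_k'}\big)^2\le\sum_Kw_ku_k^2+\frac{(\sum_Kw_ku_k)^2}{4w_0}\le2\sum_Kw_ku_k^2.\qquad\square$$

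**Lemma 5.** *Let $q=T(1)>0$. Then $L_{E_F}(\varepsilon)\ge q^2\varepsilon/6$ for $\varepsilon\in(0,1]$. Moreover, possibly after exchanging $A$ and $B$, the set $\mathfrak C(\alpha,\beta)$ contains a state $\rho_0$ that is diagonal in the product eigenbasis and annihilates $e_2\otimes e_1$.*

*Proof.* We may assume that $m=\operatorname{Tr}\alpha^{[2]}\le\operatorname{Tr}\beta^{[2]}$. By (20), $m\ge q$. Write
$$\alpha=m\,\pi_2\otimes\alpha'+(1-m)\alpha'',\qquad\beta=m\,\pi_2\otimes\beta'+(1-m)\beta''$$
with diagonal states, where $(1-m)\alpha''=\alpha-\alpha^{[2]}$. The first qubit of $\alpha''$ is then in the state $|0\rangle$. For $z\in[0,1]$ put
$$\rho_z=m\Big(z\Phi_2+\frac{1-z}2\big(|00\rangle\langle00|+|11\rangle\langle11|\big)\Big)\otimes\alpha'\otimes\beta'+(1-m)\,\alpha''\otimes\beta''.$$
These states lie in $\mathfrak C(\alpha,\beta)$, they satisfy $E_F(\rho_z)\le\ln2$, and $\rho_0$ has the stated properties.

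The restriction $\varrho$ of $\rho_z$ to the two first qubits has $\langle10|\varrho|10\rangle=0$ and $\langle00|\varrho|11\rangle=mz/2$. So every vector $\psi$ in an ensemble for $\varrho$ has $\psi_{10}=0$, and its marginal has determinant $|\psi_{00}\psi_{11}|^2$. Using $h(x)\ge4x(1-x)\ln2$ and Jensen's inequality, we obtain $E_F(\rho_z)\ge m^2z^2\ln2$.

The function $z\mapsto E_F(\rho_z)$ is convex and vanishes at $0$. Therefore
$$E_F(\rho_{(1+\varepsilon)/2})-E_F(\rho_{1/2})\ge\varepsilon E_F(\rho_{1/2})\ge\frac{\varepsilon q^2\ln2}4\ge\frac{\varepsilon q^2}6.$$
Both states are mixtures of $\rho_0$ and $\rho_1$. Their fidelity is at least that of the mixing weights, which is $(1+\sqrt{1-\varepsilon^2})/2\ge1-\varepsilon^2$. $\square$

### A-2. Proof of property (P3)

The first inequality in (P3) is monotonicity on average. It follows from data processing for $I$, and is proved in [19] for $E_R$.

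For the second inequality we use the Groenewold–Lindblad inequality $S(\rho)\ge\sum_jp_jS(\rho_j)$. For either subsystem $X$ we also have $S(\rho_X)\le S(p)+\sum_jp_jS([\rho_j]_X)$. Together these give the claim for $I/2$.

For $E_R$ the claim is the non-lockability of [20]. Choose closest separable states $\omega_j$ to the $\rho_j$, supported by the ranges of the corresponding projectors. Then
$$D\Big(\rho\,\Big\|\sum_jp_j\omega_j\Big)=S\Big(\sum_jp_j\rho_j\Big)-S(\rho)+\sum_jp_jE_R(\rho_j)\le S(p)+\sum_jp_jE_R(\rho_j).\qquad\square$$

## References

[1] M. E. Shirokov, "Optimal Hamiltonian for a quantum state with finite entropy", arXiv:2508.16575.

[2] A. Winter, "Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints", Commun. Math. Phys. **347**, 291–313 (2016).

[3] M. E. Shirokov, "The Alicki-Fannes-Winter technique in the quasi-classical settings: advanced version and its applications", Lobachevskii J. Math. **46**, 2632–2658 (2025).

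[4] M. E. Shirokov, "Quantifying continuity of characteristics of composite quantum systems", Phys. Scr. **98**, 042002 (2023).

[5] F. Cicalese, U. Vaccaro, "Supermodularity and subadditivity properties of the entropy on the majorization lattice", IEEE Trans. Inf. Theory **48**, 933–938 (2002).

[6] F. Cicalese, L. Gargano, U. Vaccaro, "Minimum-entropy couplings and their applications", arXiv:1901.07530.

[7] F. Buscemi, G. Gour, J. S. Kim, "Polygamy of distributed entanglement", Phys. Rev. A **80**, 012324 (2009); arXiv:0903.4413.

[8] D. Jonathan, M. B. Plenio, "Minimal conditions for local pure-state entanglement manipulation", Phys. Rev. Lett. **83**, 1455 (1999).

[9] N. Piccione, B. Militello, A. Napoli, B. Bellomo, "Energy bounds for entangled states", arXiv:1904.02778.

[10] F. Bakhshinezhad et al., "Thermodynamically optimal creation of correlations", arXiv:1904.07942.

[11] M. A. Nielsen, "Continuity bounds for entanglement", Phys. Rev. A **61**, 064301 (2000).

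[12] M. Berta, P. Costa Rico, G. Kossmann, L. Lami, J. A. Zeiss, "Sharp continuity of quantum conditional entropy", arXiv:2607.24687.

[13] M. S. Tan, E. Y.-Z. Tan, "Fully quantum fidelity-based entropic continuity bounds", arXiv:2610.25299.

[14] A. S. Holevo, M. E. Shirokov, "Log-Sobolev inequality, von Neumann entropy and Entanglement of Formation", arXiv:2609.12667.

[15] N. Bao, J. March, "The capacity of entanglement and holographic entropies at finite resources", arXiv:2608.26377.

[16] T. Holmstedt, "Interpolation of quasi-normed spaces", Math. Scand. **26**, 177–199 (1970).

[17] L. Lami, M. E. Shirokov, "Attainability and lower semi-continuity of the relative entropy of entanglement and variations on the theme", Ann. Henri Poincaré **24** (2023).

[18] M. E. Shirokov, "Entropy characteristics of subsets of states I", Izv. Math. **70**, 1265–1292 (2006).

[19] V. Vedral, M. B. Plenio, "Entanglement measures and purification procedures", Phys. Rev. A **57**, 1619 (1998).

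[20] K. Horodecki, M. Horodecki, P. Horodecki, J. Oppenheim, "Locking entanglement with a single qubit", Phys. Rev. Lett. **94**, 200501 (2005).
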